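\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\Oh}{\widehat{O}}

\title{Solving Polynomially Conditioned Systems from Any Proper Minor-Closed Family of PSD Matrices with Subpolynomially Many Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a family of real positive semidefinite (PSD) matrices \emph{minor-closed} if it is closed under sums, nonnegative aggregation of variables, Schur complements and limits. Call it \emph{proper} if it omits some PSD matrix. The symmetric $M$-matrices are one example. Fix any proper minor-closed family, and let $A$ be an $n\times n$ member with $I\preceq A\preceq n^{O(1)}I$. We prove the following, where algorithms are randomized and use exact real arithmetic.
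\begin{itemize}
\item With $n^{o(1)}$ products with $A$ and $n^{1+o(1)}$ further operations, one can recover a sparse $n^{o(1)}$-factor spectral approximation of $A^{-1}$ and solve a system in $A$ to inverse polynomial accuracy.
\item With $n^{o(1)}$ products with $A^{-1}$ and $n^{2+o(1)}$ further operations, one can solve a system in $A^{-1}$ to the same accuracy.
\item $A$ is spectrally within a factor $n^{o(1)}$ of a matrix with $n^{1+o(1)}$ nonzero entries.
\end{itemize}
The family of all PSD matrices is known to require $n^{1-o(1)}$ products, so this is an unconditional dichotomy. No dictionary, sparsity or decomposition into small elements is assumed, and some proper families are polynomially far from all Laplacians and $M$-matrices.

The proof shows that a family is proper exactly when it satisfies one inequality for entrywise cubes. That inequality is enough to make an adaptive multilevel method built from random test vectors converge.
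\end{abstract}

\section{Introduction}

A linear system in an explicitly given graph Laplacian can be solved in nearly linear time \cite{ST04}. For polynomial condition numbers the same holds for symmetric $M$-matrices, and for matrices given as sums of squares of linear forms in two variables \cite{DS08,AJSS19}. The latter are said to have \emph{factor width two}. Several slightly larger classes are already as hard as general linear systems \cite{KZ17}.

Jambulapati, Shiragur and Sidford \cite{JSS18} showed that the graph need not be visible. They recover a nonnegative combination of known PSD matrices, called a dictionary, from polylogarithmically many matrix-vector products. With the dictionary of edges, this gives $\widetilde O(n^2)$ time solvers for matrices spectrally close to a Laplacian and for inverses of symmetric $M$-matrices. They ask for which matrices multiplication, solving and spectral recovery have essentially the same cost. Their framework was sharpened in \cite{JLM23}. Jambulapati, Li and Tian \cite{JLT25} then showed that, for polynomially conditioned Laplacians, $n^{o(1)}$ products and $n^{1+o(1)}$ further time suffice.

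These results start from a known dictionary. Here we start from the closure properties of a family, and answer the question up to $n^{o(1)}$ factors for every family that has them.

\paragraph{Minor-Closed Families:}
Elimination and multigrid methods assemble quadratic forms, rescale and merge variables, and eliminate variables. We call a family minor-closed if these operations and limits preserve it (Definition~\ref{def:closed}). We show that if such a family omits even one PSD matrix, then its polynomially conditioned members can be solved with $n^{o(1)}$ products and $n^{1+o(1)}$ further real operations. For an explicit member the total is $\mathrm{nnz}(A)^{1+o(1)}$. The only remaining family is that of all PSD matrices, which needs $n^{1-o(1)}$ products \cite{BHSW20}. Thus the exponent of the query complexity is always $0$ or $1$.

\paragraph{Beyond Perturbed Laplacians:}
One might try to prove this by showing that every proper family is spectrally close to the factor width two matrices. That is false. For $c\ge1$ consider
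\begin{equation}\label{eq:Tc}
\mathcal T_c=\{A\succeq0:\ |x|^\top A|x|\le c\,x^\top Ax\text{ for all }x\},
\end{equation}
with the absolute value taken entrywise. This family is proper and minor-closed. For $c=1$ it consists of the symmetric $M$-matrices, which is the Beurling--Deny criterion \cite{BD58}. For each $\theta<1$, however, there is a constant $c$ such that $\mathcal T_c$ contains matrices whose best factor width two preconditioner has relative condition number $\Omega(n^{\theta})$ (Proposition~\ref{prop:far}). Recovering the best graph therefore loses a polynomial factor, however quickly it is done.

\medskip
Our proof has two parts. The first uses duality to turn an omitted matrix into a nonlinear function that, applied entrywise, increases every quadratic form of the family by at most a constant factor. This is in the spirit of fractional polymorphisms in valued constraint satisfaction \cite{CCC13}. Gaussian averaging then replaces that function by a normalized entrywise cube.

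The second part is an algorithm that needs only the resulting inequality. Its outer loop is that of adaptive and bootstrap algebraic multigrid \cite{BFM04,BBKL11,NV25}: run the current solver on random vectors, and build new corrections from the errors that survive. We cluster coordinates by the signs of these errors, as in hyperplane hashing \cite{Cha02}, with smooth cutoffs related to the localization of \cite{LOT14}. We keep clusters small by conditioning on a few coordinates, as in global correlation rounding \cite{BRS11}. The main new step is that a hierarchy of such clusters splits \emph{any} Gaussian error, exactly in expectation, into local pieces of low rank and a negligible remainder. The cubic inequality bounds the total energy of the pieces.

The generality has costs. Our overhead and approximation factor are $n^{o(1)}$, whereas \cite{JSS18,JLM23} approximate a Laplacian within $1+\epsilon$ using polylogarithmically many products. Also, our closure operations act on scalar variables. Connection Laplacians \cite{KLP16}, for which one eliminates whole blocks, are not covered.

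\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:solvers} derives the solvers from a theorem on local corrections, which is proved in Section~\ref{sec:local}. Section~\ref{sec:structure} characterizes proper families. Appendix~\ref{app:sparse} proves that sparse approximations exist, and Appendix~\ref{app:far} gives the separation from factor width two.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Energies}: Logarithms are natural unless a base is shown. We write $A\bullet Y=\tr(AY)$. For vectors or matrices $F,G$ with $n$ rows, put $\langle F,G\rangle_A=\tr(F^\top AG)$ and $A[F]=\langle F,F\rangle_A$. Functions of vectors are applied entrywise, and $\circ$ is the entrywise product.

\textbf{Schur Complements}: For $A\succeq0$ and $\emptyset\ne S\subseteq[n]$, the matrix $\Sc(A,S)$ is defined by $\Sc(A,S)[y]=\min\{A[x]:x_S=y\}$. A minimizer can be chosen linearly in $y$.

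\textbf{Normalized Powers}: For $Y\succeq0$ write $Y_{ij}=\sigma_i\sigma_j\rho_{ij}$, where $\sigma_i=\sqrt{Y_{ii}}$ and $\rho_{ij}=0$ if $\sigma_i\sigma_j=0$. For an integer $q\ge1$ define
\[
Y^{[q]}_{ij}=\sigma_i\sigma_j\rho_{ij}^{\,q}.
\]
This matrix has the same diagonal as $Y$, and is PSD by the Schur product theorem.

\textbf{Model}: We count exact real arithmetic operations, square roots, comparisons and random draws, including standard Gaussians. A \emph{product} is one call to an oracle $x\mapsto Ax$. Throughout, $n$ exceeds an absolute constant.

\subsection{Linear System Solving}

An \emph{$\epsilon$-solution} of $Mx=b$, for $0<\epsilon\le1/2$, is a vector $x$ with $M[x-M^{-1}b]\le\epsilon^2M[M^{-1}b]$.

\begin{fact}[Richardson Iteration]\label{fact:rich}
Let $M\succ0$ and $\alpha^{-1}M^{-1}\preceq Z\preceq M^{-1}$. For $k\ge\alpha\log(1/\epsilon)$, the matrix $W=\sum_{i=0}^{k-1}(I-ZM)^iZ$ is symmetric and satisfies $(1-\epsilon)M^{-1}\preceq W\preceq M^{-1}$. Hence $Wb$ is an $\epsilon$-solution, computable with $k$ products with each of $M$ and $Z$.
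\end{fact}

This follows from $M^{1/2}WM^{1/2}=I-(I-M^{1/2}ZM^{1/2})^k$.

\subsection{Hermite Expansions}

Let $\varphi$ be square integrable for the standard Gaussian measure on $\R^m$. Let $\varphi_q$ be its Hermite component of degree $q$, with $L^2$ norm $\|\varphi_q\|$. We use two standard identities (see \cite{Jan97}). If $g,g'$ are jointly Gaussian standard vectors with $\E g'g^\top=\rho I$, then
\begin{equation}\label{eq:mehler}
\E\,\varphi(g)\varphi(g')=\sum_{q\ge0}\|\varphi_q\|^2\rho^q .
\end{equation}
If $\varphi$ has square integrable weak derivatives up to order $s$, then
\begin{equation}\label{eq:sobolev}
\sum_{q\ge0}q(q-1)\cdots(q-s+1)\|\varphi_q\|^2=\E\|\nabla^s\varphi(g)\|_F^2 .
\end{equation}

\section{Overview of Results}\label{sec:results}

An \emph{aggregation matrix} is a nonnegative matrix with at most one nonzero entry in each row.

\begin{defi}[\textbf{Minor-Closed Family}]\label{def:closed}
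A minor-closed family $\cC$ consists of topologically closed sets $\cC_n$ of real symmetric PSD $n\times n$ matrices, $n\ge1$, with at least one nonzero member, such that:
\begin{enumerate}
\item if $A,A'\in\cC_n$, then $A+A'\in\cC_n$;
\item if $A\in\cC_n$ and $P\in\R^{n\times n'}$ is an aggregation matrix, then $P^\top AP\in\cC_{n'}$;
\item if $A\in\cC_n$ and $\emptyset\neq S\subseteq[n]$, then $\Sc(A,S)\in\cC_{|S|}$.
\end{enumerate}
It is \emph{proper} if some PSD matrix does not belong to it.
\end{defi}

The second operation permutes variables, rescales them by positive numbers, merges them, sets them to zero, or adds unused ones. In particular each $\cC_n$ is a convex cone containing the nonnegative diagonal matrices. We identify matrices with their quadratic forms.

\begin{thm}[\textbf{Dichotomy}]\label{thm:main}
Let $\cC$ be a minor-closed family. Consider finding an $\epsilon$-solution of $Ax=b$ with probability $1-1/n$, given $\kappa$ and products with an unknown $A\in\cC_n$ satisfying $I\preceq A\preceq\kappa I$.
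\begin{enumerate}
\item If $\cC$ is proper, then $q$ products and $nq$ further operations suffice, where
\[
q=\exp\big(O_{\cC}(\sqrt{\log n\log\log n})\big)\cdot\log^{O(1)}(3\kappa)\cdot\log(1/\epsilon).
\]
\item Otherwise $n^{1-o(1)}$ products are necessary, already for some $\kappa,1/\epsilon\le n^{O(1)}$.
\end{enumerate}
\end{thm}

The second part is the lower bound of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20}. They show that solving all positive definite systems of condition number $O(n^2)$ to inverse polynomial accuracy takes $\Omega(n/(\log^2n\log\log n))$ products. The first part follows from Theorems~\ref{thm:structure} and~\ref{thm:recover}, which are linked by one parameter.

\begin{defi}[\textbf{Cubic Constant}]
For $A\succeq0$, let $K(A)\in[1,\infty]$ be the least $K\ge1$ such that
\[
A\bullet Y^{[3]}\le K\,(A\bullet Y)\qquad\text{for all }Y\succeq0,
\]
with $K(A)=\infty$ if there is none.
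\end{defi}

\begin{thm}[\textbf{Structure of Proper Families}]\label{thm:structure}
For a minor-closed family $\cC$ the following are equivalent:
\textup{(a)} $\cC$ is proper;
\textup{(b)} $(x_1+x_2-x_3)^2\notin\cC_3$;
\textup{(c)} $\sup_{A\in\cC}K(A)<\infty$.
\end{thm}

Our algorithms receive $\kappa$ and a number $K\ge K(A)$, and no other information about the family. Put
\[
\Lambda=\exp\sqrt{\log(2K)\,\log n\,\log\log n},
\]
and let $\Oh(\cdot)$ hide factors $(\Lambda\log3\kappa)^{O(1)}$ with absolute constants. For $K=\log n$ we still have $\Lambda=n^{o(1)}$, so a single algorithm serves every proper family once $n$ is large enough for that family.

\begin{thm}[\textbf{Matrix Recovery and Solver}]\label{thm:recover}
Suppose $I\preceq A\preceq\kappa I$ and $K(A)\le K$. With $\Oh(1)$ products with $A$ and $\Oh(n)$ further operations, one can compute a matrix $C$ with $\Oh(1)$ nonzeros per row and a number $\alpha=\Oh(1)$ such that, with probability at least $1-1/(n\kappa)$,
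\[
\alpha^{-1}A^{-1}\preceq CC^\top\preceq A^{-1}.
\]
An $\epsilon$-solution of $Ax=b$ then takes $\Oh(\log(1/\epsilon))$ products and $\Oh(n\log(1/\epsilon))$ operations.
\end{thm}

Next we extend the inverse $M$-matrix solver of \cite{JSS18} to inverses of members of any proper family. For bounded $K$ and polynomial $\kappa$, the running time is almost linear in the size of a dense input.

\begin{thm}[\textbf{Recovery from the Inverse and Inverse Solver}]\label{thm:inverse}
Suppose $I\preceq B\preceq\kappa I$ and $K(B^{-1})\le K$. With $\Oh(1)$ products with $B$ and $\Oh(n^2)$ further operations, one can compute a matrix $C$ with $\Oh(1)$ nonzeros per row and a number $\alpha=\Oh(1)$ such that $\alpha^{-1}B\preceq CC^\top\preceq B$ with probability at least $1-1/n$. An $\epsilon$-solution of $Bx=b$ then takes $\Oh(\log(1/\epsilon))$ products and $\Oh(n^2\log(1/\epsilon))$ operations.
\end{thm}

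The operation count here uses the finite termination of conjugate gradients, and so relies on exact arithmetic.

The next two results describe how close a proper family is to a dictionary of sparse vectors. Sparsity $n^{o(1)}$ always suffices, and sparsity two does not.

\begin{thm}[\textbf{Existence of Sparse Approximations}]\label{thm:sparse}
Fix a proper minor-closed family $\cC$. For every $A\in\cC_n$ with $I\preceq A\preceq n^{O(1)}I$, there are $O(n)$ vectors $a_i$, each with $n^{o(1)}$ nonzeros, such that $A\preceq\sum_ia_ia_i^\top\preceq n^{o(1)}A$.
\end{thm}

\begin{prop}[\textbf{Separation from Factor Width Two}]\label{prop:far}
The families $\mathcal T_c$ in \eqref{eq:Tc} are proper and minor-closed. For each $\theta\in(0,1)$ there is a constant $c$ with the following property. For every large odd $n$, some positive definite $n\times n$ matrix $A\in\mathcal T_c$ has condition number $n^{O(1)}$, and $M\preceq A\preceq\alpha M$ with $M$ of factor width two forces $\alpha=\Omega_\theta(n^\theta)$.
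\end{prop}

If $\Lambda>n$, Theorems~\ref{thm:recover} and~\ref{thm:inverse} follow by reading the whole matrix and factoring it. We therefore assume $\Lambda\le n$ from now on, and set
\[
m=\lceil\log^2n\rceil,\qquad N=\lceil\Lambda\rceil,\qquad D=\lceil\log n/\log N\rceil .
\]
Each of $K,m,N,D$ is at most $\Lambda^{O(1)}$. The following theorem is our main algorithmic tool.

\begin{thm}[\textbf{Local Corrections}]\label{thm:local}
Let $A\succ0$ with $K(A)\le K$ and $\Lambda\le n$, and let $Y\succ0$ have condition number at most $\bar\kappa$. There is a number $\Gamma\le\Lambda^{O(1)}\log3\bar\kappa$, determined by $n,K,\bar\kappa$, for which the following holds. Using $\Gamma^{O(1)}$ samples from $\cN(0,Y)$ and $n\Gamma^{O(1)}$ operations, Algorithm~\ref{alg:local} outputs a list $\cP$ of nonzero vectors with
\[
\E\sum_{p\in\cP}\frac{p^\top AYAp}{A[p]}\ \ge\ \frac{A\bullet Y}{\Gamma}.
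\]
The list comes in at most $D$ groups, and the vectors in each group have disjoint supports.
\end{thm}

The summand is the expected energy removed from an error $x\sim\cN(0,Y)$ by an exact line search along $p$. Algorithm~\ref{alg:local} never accesses $A$.

\section{Solvers and Recovery Algorithms}\label{sec:solvers}

In this section we prove Theorems~\ref{thm:recover} and~\ref{thm:inverse}, assuming Theorem~\ref{thm:local}.

\subsection{Disjointly Supported Corrections}

The first lemma lets us apply all corrections of a group at once.

\begin{lem}\label{lem:disjoint}
If $K(A)\le K$ and the matrices $F_1,\dots,F_k$ have disjoint sets of nonzero rows, then $A[\sum_cF_c]\le4K\sum_cA[F_c]$.
\end{lem}

\begin{proof}
It suffices to treat vectors $p_c$. Let $p=\sum_cp_c$. Draw independent uniform angles $\theta_c\in\{0,\pm2\pi/3\}$, and put
\[
Y=\sum_{c,c'}\cos(\theta_c-\theta_{c'})\,p_cp_{c'}^\top\succeq0 .
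\]
The supports are disjoint and $\cos^3\theta=\frac34\cos\theta+\frac14\cos3\theta$, so $Y^{[3]}=\frac34Y+\frac14pp^\top$. Hence $A[p]\le4K(A\bullet Y)$. Now take expectations, using $\E Y=\sum_cp_cp_c^\top$.
\end{proof}

\begin{lem}\label{lem:estimate}
Suppose $I\preceq A\preceq\kappa I$ and $K(A)\le K$. Given disjointly supported nonzero vectors $p_c$, one can find numbers $d_c$ such that $A[p_c]\le d_c\le4A[p_c]$ for all $c$, with probability $1-\delta$. This takes $\Oh(\log(2/\delta))$ products and $\Oh(n\log(2/\delta))$ operations.
\end{lem}

\begin{proof}
Start with $d_c=\kappa\|p_c\|^2$. Let $V$ have columns $p_c/\sqrt{d_c}$, and let $H=V^\top AV$. Initially $1/\kappa\le H_{cc}\le1$. While all $H_{cc}\le1$, Lemma~\ref{lem:disjoint} gives $H\preceq4KI$, and so $\sum_{c'}H_{cc'}^2\le4KH_{cc}\le4K$.

For a uniform sign vector $\xi$, one product gives all the numbers $\xi_c(H\xi)_c=H_{cc}+\sum_{c'\ne c}H_{cc'}\xi_c\xi_{c'}$. By Hoeffding's inequality, averaging $O(K\log(n/\delta'))$ repetitions estimates every $H_{cc}$ within $1/8$, with probability $1-\delta'$. Halve each $d_c$ whose estimate is at most $3/8$. This preserves $H_{cc}\le1$ and doubles every $H_{cc}\le1/4$. After $\lceil\log_22\kappa\rceil$ rounds, with $\delta'=\delta/\lceil\log_22\kappa\rceil$, all $H_{cc}$ lie in $[1/4,1]$.
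\end{proof}

\subsection{Recovery from Products with the Matrix}

Set $\zeta=\kappa^{-3}e^{-m}$ and $\bar\kappa=1+\kappa/\zeta$. Take $\Gamma$ from Theorem~\ref{thm:local}, and put
\[
\eta=\frac1{16KD\Gamma},\qquad T=\lceil\eta^{-1}\log(16n^2\kappa^2)\rceil=\Oh(1).
\]

\begin{alg}[$\mathtt{Recover}$]\label{alg:recover}
Let $E_0=I$. For $t=1,\dots,T$:
\begin{enumerate}
\item Obtain $\cP_t$ from Theorem~\ref{thm:local}, applied to $Y_t=E_{t-1}E_{t-1}^\top+\zeta I$.
\item Apply Lemma~\ref{lem:estimate} to each group, with $\delta=1/(2n\kappa DT)$, to get $d_p$ for $p\in\cP_t$.
\item Put $\Delta_t=\frac1{4KD}\sum_{p\in\cP_t}pp^\top/d_p$ and $E_t=(I-\Delta_tA)E_{t-1}$, both in factored form.
\end{enumerate}
Return the matrix $C$ with columns $p/\sqrt{4KDTd_p}$, over all $t$ and $p\in\cP_t$.
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
A sample from $\cN(0,Y_t)$ is $E_{t-1}g+\sqrt\zeta\,g'$, for independent standard Gaussians $g,g'$. It costs at most $T$ products and $O(nDT)$ operations. Each row of $C$ has at most $DT$ nonzeros. This gives the stated costs.

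For correctness, we analyze the process in which any incorrect estimate $d_p$ is replaced by $A[p]$. It agrees with the algorithm with probability at least $1-1/(2n\kappa)$.

For one group, the matrix $V$ with columns $p/\sqrt{d_p}$ satisfies $V^\top AV\preceq4KI$, that is, $VV^\top\preceq4KA^{-1}$. So $X_t=A^{1/2}\Delta_tA^{1/2}$ satisfies $0\preceq X_t\preceq I$, and
\[
A^{1/2}E_tA^{-1/2}=(I-X_t)\cdots(I-X_1)
\]
is a contraction. In particular $\|E_t\|^2\le\kappa$, and every $Y_t$ has condition number at most $\bar\kappa$.

Let $\Phi=Y_t^{1/2}$. Using $E_{t-1}E_{t-1}^\top\preceq Y_t$, then $(I-X_t)^2\preceq I-X_t$ and $d_p\le4A[p]$, we get
\[
A[E_t]\le A[(I-\Delta_tA)\Phi]\le A\bullet Y_t-\frac1{16KD}\sum_{p\in\cP_t}\frac{p^\top AY_tAp}{A[p]} .
\]
Theorem~\ref{thm:local}, applied conditionally on the past, gives $\E A[E_t]\le(1-\eta)(\E A[E_{t-1}]+\zeta n\kappa)$. Therefore
\[
\E A[E_T]\le e^{-\eta T}n\kappa+\frac{\zeta n\kappa}\eta\le\frac1{8n\kappa}.
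\]
The last step uses $1/\eta\le n^{O(1)}\log3\kappa$ and $e^{-m}\le n^{-\log n}$. By Markov's inequality, $A[E_T]\le1/4$ with probability at least $1-1/(2n\kappa)$. Since $A\succeq I$, this implies $\|A^{1/2}E_TA^{-1/2}\|\le1/2$.

It remains to pass from the product to the sum. We have
\[
I-(I-X_T)\cdots(I-X_1)=\sum_{t=1}^T(I-X_T)\cdots(I-X_{t+1})X_t .
\]
So for every vector $v$,
\[
\tfrac12\|v\|\le\sum_t\|X_tv\|\le\Big(T\sum_tv^\top X_tv\Big)^{1/2}.
\]
Thus $\frac1{4T}I\preceq\sum_tX_t\preceq TI$. Since $CC^\top=\frac1T\sum_t\Delta_t$, the theorem holds with $\alpha=4T^2$. Fact~\ref{fact:rich} gives the solver.
\end{proof}

\subsection{Recovery from Products with the Inverse}

We follow the regularization path used for inverse $M$-matrices in \cite{JSS18}. We also use the elementary properties of the cubic constant in Lemma~\ref{lem:basic}, whose proof does not depend on this section.

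\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
We may assume $K\ge3$. Let $u=\lceil\log_2\kappa\rceil$ and $B_j=B+(2^j-1)I$ for $0\le j\le u$. Then $B_j\preceq B_{j+1}\preceq2B_j$ and $2^jI\preceq B_j\preceq2^j\kappa I$. For $j\ge1$,
\[
B_j^{-1}[x]=\min_y\Big(B^{-1}[y]+\frac{\|x-y\|^2}{2^j-1}\Big).
\]
This is a Schur complement of the sum of $B^{-1}$ and a factor width two form. Hence $K(B_j^{-1})\le K$ for all $j$, by Lemma~\ref{lem:basic}.

For $j=u,\dots,0$ we construct $Z_j=C_jC_j^\top$ with $\alpha^{-1}B_j\preceq Z_j\preceq B_j$, where $C_j$ has $\Oh(1)$ nonzeros per row. Start with $Z_u=2^uI$, which satisfies $\frac12B_u\preceq Z_u\preceq B_u$.

Given $Z_{j+1}$, conjugate gradients applies $Z_{j+1}^{-1}$ exactly in at most $n$ steps. This takes $\Oh(n^2)$ operations and no products with $B$. Apply Fact~\ref{fact:rich} to $B_j$ with the preconditioner $\alpha^{-1}Z_{j+1}^{-1}$. It gives a fixed symmetric matrix $W_j$ with
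\[
\tfrac12B_j^{-1}\preceq W_j\preceq B_j^{-1},
\]
which we can apply exactly with $O(\alpha)$ products with $B$ and $\Oh(\alpha n^2)$ operations. By Lemma~\ref{lem:basic}, $K(W_j)\le2K$. The spectrum of $W_j$ lies in a known interval whose endpoints have ratio $2\kappa$. Apply Theorem~\ref{thm:recover} to $W_j$, after scaling, and let $Z_j$ be half of the resulting approximation of $W_j^{-1}$.

The quality of $Z_j$ does not depend on that of $Z_{j+1}$, so one value $\alpha=\Oh(1)$ serves all stages. The total failure probability is at most $u/(2n\kappa)\le1/n$. Return $C_0$, and solve systems in $B$ by Fact~\ref{fact:rich} with the preconditioner $\alpha^{-1}Z_0^{-1}$.
\end{proof}

\section{Building Local Corrections}\label{sec:local}

We now prove Theorem~\ref{thm:local}. Throughout, $K(A)\le K$ and $s=\lceil\log_{5/3}(9K/2)\rceil$. Since $\Lambda\le n$ and $n$ is large, $m\ge\max\{4s,256\}$.

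\subsection{Smooth Random Splitting}

The cubic inequality controls all odd powers, with a loss polynomial in the exponent.

\begin{lem}\label{lem:powers}
For every $Y\succeq0$ and every odd $q\ge1$, $A\bullet Y^{[q]}\le q^s(A\bullet Y)$.
\end{lem}

\begin{proof}
We use induction, the case $q=1$ being trivial. An odd $q\ge3$ is a sum of three odd numbers $q_1,q_2,q_3\le3q/5$. For $q=3$ take ones. For $q\ge5$ a balanced choice has $q_j\le(q+4)/3\le3q/5$.

The matrix $W=\frac13\sum_jY^{[q_j]}$ has the same diagonal as $Y$. Expanding the cube,
\[
W^{[3]}=\frac1{27}\sum_{a,b,c\in[3]}Y^{[q_a+q_b+q_c]}\succeq\frac29Y^{[q]} .
\]
Hence $A\bullet Y^{[q]}\le\frac92K(A\bullet W)\le\frac92K(3q/5)^s(A\bullet Y)\le q^s(A\bullet Y)$.
\end{proof}

Let $h$ be the convolution of the indicator of $\{|t|\ge3/2\}$ with $s+1$ uniform densities on centered intervals of length $1/(s+1)$. It is an even $C^s$ spline with values in $[0,1]$, computable in $s^{O(1)}$ operations. It vanishes for $|t|\le1$, equals $1$ for $|t|\ge2$, and satisfies $|h^{(j)}|\le(2s+2)^j$ for $j\le s$. For $g\in\R^m$ define
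\[
\psi(g)=\prod_{a=1}^mh\Big(\frac{m^2g_a}{\|g\|}\Big),\qquad\psi(0)=0 .
\]
A \emph{label} $c$ is a pair of opposite open orthants of $\R^m$. Let $\psi_c$ equal $\psi$ on these two orthants and $0$ elsewhere. Each $\psi_c$ is even and invariant under scaling. It is $C^s$ away from the origin, because $\psi$ vanishes near the coordinate hyperplanes.

Let $\mu=\E\psi(g)$ for a standard Gaussian $g$. Then $\mu\ge1/2$, since
\[
\Pr[\psi(g)\ne1]\le\Pr[\|g\|>2\sqrt m]+m\Pr[|g_1|\le4m^{-3/2}]\le\frac14+\frac4{\sqrt m}\le\frac12 .
\]

\begin{lem}[Splitting]\label{lem:split}
Let $R$ be a matrix with $n$ rows, and let $G$ be a standard Gaussian matrix with $m$ columns. Let $g_i$ be row $i$ of $RG$, and put $R_c=\mu^{-1}\diag\big((\psi_c(g_i))_i\big)R$. The $R_c$ have disjoint sets of nonzero rows, and
\[
\E\sum_cR_c=R,\qquad\E\sum_cA[R_c]\le\beta A[R],
\]
where $\beta=m^{c_0s}$ for an absolute constant $c_0\ge1$.
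\end{lem}

\begin{proof}
Disjointness is clear. By scale invariance, $\E\psi(g_i)=\mu$ for each nonzero row of $R$. This gives the identity.

Let $W=RR^\top$ and $b_q=\sum_c\|(\psi_c)_q\|^2$. Evenness gives $b_q=0$ for odd $q$. By \eqref{eq:mehler},
\[
\E\sum_cR_cR_c^\top=\mu^{-2}\sum_{q\text{ even}}b_qW^{[q+1]} .
\]
By Lemma~\ref{lem:powers}, it suffices to show that $\sum_qb_q(q+1)^s\le m^{O(s)}$.

A partial derivative of order $j\ge1$ of $g_a/\|g\|$ is at most $(O(j))^j\|g\|^{-j}$ in absolute value. By the product and chain rules, each partial derivative of $\psi$ of order $j\le s\le m$ is at most $m^{O(j)}\|g\|^{-j}$. These are also weak derivatives across the origin: cutting off a ball of radius $t$ changes them by $O(t^{m-2s})$ in squared $L^2$ norm as $t\to0$. The same holds for each $\psi_c$. Moreover $\E\|g\|^{-2s}=\prod_{j=1}^s(m-2j)^{-1}\le1$.

The $\psi_c$ have disjoint supports off the origin, so $\sum_qb_q\le1$, and \eqref{eq:sobolev} gives
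\[
\sum_qb_q\,q(q-1)\cdots(q-s+1)=\E\|\nabla^s\psi(g)\|_F^2\le m^{O(s)} .
\]
Finally, $(q+1)^s\le(2s)^s+2^sq(q-1)\cdots(q-s+1)$, as one sees by separating $q<2s$ from $q\ge2s$.
\end{proof}

\subsection{A Hierarchy of Clusters}

Splitting does not separate highly correlated coordinates. We therefore first condition on a few coordinates, which we call pivots.

Let $\Phi=Y^{1/2}$. For $J\subseteq[n]$, let $\Pi_J$ be the orthogonal projection onto the orthogonal complement of the rows of $\Phi$ indexed by $J$. Then $Y_J=\Phi\Pi_J\Phi$ is the covariance of $\cN(0,Y)$ conditioned on $x_J=0$. We can sample from it exactly without knowing $Y$.

\begin{lem}\label{lem:sample}
Let the columns of $X$ be $|J|+m$ independent samples from $\cN(0,Y)$. Let $U$ have $m$ orthonormal columns in the kernel of the row submatrix $X_J$, chosen as a function of $X_J$. Then the columns of $XU$ are independent samples from $\cN(0,Y_J)$.
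\end{lem}

\begin{proof}
Write $X=\Phi G$ with $G$ standard Gaussian. From $X_JU=0$ we get $(I-\Pi_J)GU=0$, so $XU=\Phi\Pi_JGU$. The matrix $U$ depends only on $(I-\Pi_J)G$, which is independent of $\Pi_JG$. Condition on $U$ and use rotation invariance.
\end{proof}

A \emph{cluster} is a nonempty set $S\subseteq[n]$, together with a set $J$ of inherited pivots disjoint from $S$, and a weight vector $w\ge0$ with support $S$. Put $r=\lfloor N(1+\log_{4/3}\bar\kappa)\rfloor+1$.

\begin{alg}[$\mathtt{LocalCorrections}$]\label{alg:local}
The only cluster of depth $0$ has $S=[n]$, $J=\emptyset$ and $w=\mathbf1$. For $\ell=0,\dots,D-1$, process each cluster $(S,J,w)$ of depth $\ell$ as follows.
\begin{enumerate}
\item \emph{Output.} Draw $x\sim\cN(0,Y_J)$, and add $p_S=w\circ x$ to group $\ell$.
\item \emph{Choose pivots.} Set $J'=J$. Repeat the following at most $r$ times, stopping if $S\subseteq J'$.
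\begin{enumerate}
\item Draw $m$ new samples from $\cN(0,Y_{J'})$, and let $\xi_i\in\{\pm1\}^m$ be their signs at coordinate $i\in S\setminus J'$. Call $i,j\in S\setminus J'$ \emph{close} if $|\langle\xi_i,\xi_j\rangle|\ge m/2$. Call $i$ \emph{heavy} if at least $|S|/N$ indices, counting $i$, are close to it.
\item Test $Nm$ independent uniform elements of $S\setminus J'$. If any is heavy, add one such element to $J'$. Otherwise stop repeating.
\end{enumerate}
\item \emph{Split.} Draw $m$ new samples from $\cN(0,Y_{J'})$, and let $g_i\in\R^m$ be their values at $i\in S$. For each label $c$, put $w_c(i)=\mu^{-1}w(i)\psi_c(g_i)$ on $S$ and $w_c=0$ elsewhere. Each nonzero $w_c$ defines a child cluster $(\operatorname{supp}w_c,J',w_c)$ of depth $\ell+1$.
\end{enumerate}
\end{alg}

The factor $\mu^{-1}$ only rescales the output vectors, which does not affect Theorem~\ref{thm:local}. An implementation omits it. It also lists only the labels that occur, by sorting sign vectors.

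Clusters of one depth are disjoint, and always $|J'|\le Dr$. We process each depth in $r+2$ synchronous rounds. A round draws $Dr+m$ new samples from $\cN(0,Y)$, which all clusters share. Each cluster applies Lemma~\ref{lem:sample} with its own pivots, and computes only the rows in $S$. The analysis never needs independence between different clusters. In total the algorithm uses $D(r+2)(Dr+m)$ samples and $n(Drm)^{O(1)}$ operations.

\begin{lem}\label{lem:shrink}
The probability that a cluster of depth $D$ exists is at most $\delta_0=9n^4e^{-m/72}$.
\end{lem}

\begin{proof}
Consider a batch of $m$ samples used by a cluster in step 2 or 3. Let $\xi_i$ be its sign vectors, and $\rho_{ij}$ the correlations of $Y_{J'}$. Given the past, $\E\langle\xi_i,\xi_j\rangle/m=\frac2\pi\arcsin\rho_{ij}$. By Hoeffding's inequality,
\begin{equation}\label{eq:signs}
\Big|\frac{\langle\xi_i,\xi_j\rangle}m-\frac2\pi\arcsin\rho_{ij}\Big|\le\frac16\qquad\text{for all }i,j\in S\setminus J',
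\end{equation}
except with probability $2n^2e^{-m/72}$. If there are at least $|S|/N$ heavy indices, step 2(b) misses them all with probability at most $e^{-m}$.

Each index becomes a pivot at most once, and at most $nD$ clusters are processed. So there are at most $n+2nD\le3n^2$ batches. Outside an event of probability $\delta_0$, neither kind of failure ever occurs. Assume this from now on.

When a pivot is added, charge all indices close to it. There are at least $|S|/N$ of them. By \eqref{eq:signs}, each has correlation at least $\sin(\pi/6)=1/2$ in absolute value with the pivot. Its conditional variance is therefore multiplied by at most $3/4$. The conditional variance of an index that is not yet a pivot lies between $\lambda_{\min}(Y)$ and $\lambda_{\max}(Y)$. Hence each index is charged at most $1+\log_{4/3}\bar\kappa$ times, and the cluster adds fewer than $r$ pivots. So step 2 ends either with $S\subseteq J'$, in which case there are no children, or with a test that finds nothing heavy.

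In the second case, suppose a child has at least $|S|/N$ elements. Their sign vectors in step 3 agree up to sign, so \eqref{eq:signs} gives $|\frac2\pi\arcsin\rho_{ij}|\ge5/6$ for every pair of them. The last batch of step 2 used the same $J'$. By \eqref{eq:signs} for that batch, they were pairwise close, and so all were heavy. The test would have found one, a contradiction.

Thus every child has size less than $|S|/N$. A cluster of depth $D$ would have size less than $n/N^D\le1$, so none exists.
\end{proof}

\subsection{Capturing the Energy}

For a processed cluster $(S,J,w)$ with final pivot set $J'$, define
\[
F_S=\diag(w)\Phi\Pi_J,\qquad Q_S=\Pi_J-\Pi_{J'} .
\]
Then $Q_S$ is an orthogonal projection of rank at most $r$. Define $F_S$ in the same way at depth $D$, and let $L$ be the sum of the $F_S$ of that depth. Below, $\sum_S$ ranges over clusters of depth less than $D$.

\begin{lem}[Decomposition]\label{lem:decomp}
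We have
\[
\Phi=\E\sum_SF_SQ_S+\E L,\qquad
\E\sum_SA[F_S]\le D\beta^DA[\Phi],\qquad
A[\E L]\le4K\beta^D\delta_0A[\Phi].
\]
\end{lem}

\begin{proof}
Write $F_S=F_SQ_S+R_S$, where $R_S=F_S\Pi_{J'}=\diag(w)\Phi\Pi_{J'}$. Then $A[R_S]\le A[F_S]$. Condition on everything before step 3. Since the $\psi_c$ are scale invariant, the matrices $F$ of the children of $S$ are distributed as the pieces of $R_S$ in Lemma~\ref{lem:split}. Their expected sum is $R_S$, and their expected total energy is at most $\beta A[F_S]$.

At the root $F_S=\Phi$, so telescoping over depths gives the identity. By induction, the expected total energy at depth $\ell$ is at most $\beta^\ell A[\Phi]$, which gives the second claim. Lemma~\ref{lem:disjoint} then gives $\E A[L]\le4K\beta^DA[\Phi]$. By Cauchy--Schwarz, $A[\E L]\le\Pr[L\ne0]\,\E A[L]$, and Lemma~\ref{lem:shrink} gives the third claim.
\end{proof}

Since $\Lambda\le n$, we have $D\le2\log n/\log\Lambda$. Also $\log\beta=O(\log(2K)\log\log n)$. It follows that
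\begin{equation}\label{eq:params}
\beta^D\le\Lambda^{O(1)},\qquad4K\beta^D\delta_0\le n^{-\Omega(\log n)}\le\tfrac14 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The samples of step 1 play no part in building the hierarchy. Conditioned on the hierarchy, $p_S$ is therefore distributed as $F_S\omega$ for a standard Gaussian $\omega$, and is almost surely nonzero. For any real $t$, completing the square gives
\[
\frac{\|\Phi AF_S\omega\|^2}{A[F_S\omega]}\ \ge\ 2t\,\langle\Phi AF_S\omega,\,Q_S\omega\rangle-t^2A[F_S\omega]\,\|Q_S\omega\|^2 .
\]
The inner product has mean $\langle\Phi,F_SQ_S\rangle_A$. The formula for Gaussian fourth moments gives
\[
\E_\omega\,A[F_S\omega]\,\|Q_S\omega\|^2=A[F_S]\tr Q_S+2A[F_SQ_S]\le(r+2)A[F_S].
\]
By Lemma~\ref{lem:decomp} and \eqref{eq:params},
\[
\E\sum_S\langle\Phi,F_SQ_S\rangle_A=A[\Phi]-\langle\Phi,\E L\rangle_A\ge\tfrac12A[\Phi].
\]
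Summing over clusters and using $A[\Phi]=A\bullet Y$, we obtain
\[
\E\sum_S\frac{p_S^\top AYAp_S}{A[p_S]}\ \ge\ \big(t-t^2(r+2)D\beta^D\big)(A\bullet Y).
\]
The best choice of $t$ proves the theorem with $\Gamma=4(r+2)D\beta^D\le\Lambda^{O(1)}\log3\bar\kappa$. The cost bounds follow because $D,r,m\le\Gamma$.
\end{proof}

\section{Structure of Proper Families}\label{sec:structure}

We now prove Theorem~\ref{thm:structure}, beginning with the easier implications.

\subsection{Closure and Universality}

\begin{lem}\label{lem:basic}
For every finite $K\ge1$, the matrices with $K(A)\le K$ form a proper minor-closed family. For $K\ge3$ it contains all factor width two matrices. If $\gamma A\preceq M\preceq A$ with $\gamma>0$, then $K(A)\le K(M)/\gamma$.
\end{lem}

\begin{proof}
For each $Y$ the defining inequality is linear in $A$, so sums and limits preserve it. Aggregation preserves it because $(PYP^\top)^{[3]}=PY^{[3]}P^\top$.

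For a Schur complement, let $H$ be a linear minimizing extension from $S$, and let $W=HYH^\top$. Then $W^{[3]}$ is PSD, and its principal block on $S$ is $Y^{[3]}$. Hence
\[
\Sc(A,S)\bullet Y^{[3]}\le A\bullet W^{[3]}\le K(A\bullet W)=K(\Sc(A,S)\bullet Y).
\]

For properness, let $A$ be the form $(x_1+x_2-x_3)^2$, and let $Y$ be the Gram matrix of $(1,0),(0,1),(1,1)$. Then $A\bullet Y=0$ and $A\bullet Y^{[3]}=2$.

For the form $A=(ax_i+bx_j)^2$ and odd $q$, we have $A\bullet Y^{[q]}=(u-v)^2+2uv(1-\rho^q)$. Here $u=|a|\sigma_i$, $v=|b|\sigma_j$ and $\rho=-\operatorname{sign}(ab)\rho_{ij}$. Since $1-\rho^3\le3(1-\rho)$, this gives $K(A)\le3$. The last assertion follows from $Y^{[3]}\succeq0$.
\end{proof}

\begin{lem}\label{lem:universal}
A minor-closed family containing $(x_1+x_2-x_3)^2$ contains all PSD matrices.
\end{lem}

\begin{proof}
Call a linear form available if its square is in the family. Suppose $\ell\pm y$ and $\ell'-y$ are available, where $\ell$ and $\ell'$ do not involve $y$. Adding their squares and eliminating $y$ gives $\frac12(\ell\pm\ell')^2$.

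We may take $\ell'=x_1+x_2$. Setting $x_3=0$ in the given form shows that we may also take $\ell'=-x_1$. So a variable with coefficient $\pm1$ in an available form can be replaced by a sum of two new variables, or by the negative of a new variable. Starting from a single variable, this produces every form with coefficients $\pm1$. Rescaling and adding unused variables produce every linear form. Sums of their squares give all PSD matrices.
\end{proof}

\subsection{A Nonlinear Function That Preserves Energy Bounds}

\begin{lem}\label{lem:operate}
Let $\cC$ be minor-closed with $(x_1+x_2-x_3)^2\notin\cC_3$. There are a constant $c$ and an odd, positively homogeneous, Lipschitz function $f:\R^2\to\R$ such that $f(1,0)=f(0,1)=0$, $f(1,1)=1$, and
\begin{equation}\label{eq:operate}
A[f(x,y)]\le c\,(A[x]+A[y])\qquad\text{for all }n,\ A\in\cC_n,\ x,y\in\R^n .
\end{equation}
\end{lem}

\begin{proof}
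\emph{Case 1: $(x_1+x_2)^2\notin\cC_2$.} Then $M[(1,-1)]$ is positive on the compact set of trace one members of $\cC_2$. So there is a constant $c'$ with $M[(1,0)]\le c'M[(1,-1)]$ for all $M\in\cC_2$. Given $A\in\cC_n$ and $x\in\R^n$, apply this to $P^\top AP$, where the columns of $P$ are the positive and negative parts $x_+,x_-$. We get $A[x_+]\le c'A[x]$. Now take
\[
f(x,y)=(\min\{x,y\})_+-(\min\{-x,-y\})_+ .
\]
Since $\min\{x,y\}=x-(x-y)_+$, the triangle inequality gives \eqref{eq:operate}. The other properties are immediate.

\emph{Case 2: $(x_1+x_2)^2\in\cC_2$.} By hypothesis, no nonzero member of $\cC_3$ vanishes on both $(1,0,1)$ and $(0,1,1)$. Compactness gives a constant $c$ with
\begin{equation}\label{eq:three}
M[(0,0,1)]\le c\,\big(M[(1,0,1)]+M[(0,1,1)]\big)\qquad\text{for all }M\in\cC_3 .
\end{equation}
Let $\mathcal S=\{z\in\R^2:\|z\|_\infty=1\}$, and let $X\subset\mathcal S$ be a finite set containing $(1,0),(0,1),(1,1)$. Index the variables of $\cC_{|X|}$ by $X$, and let $u,v\in\R^X$ be the two coordinate functions. Let $\mathcal F$ be the affine space of vectors in $\R^X$ that take the values $0,0,1$ at those three points. For $M\in\cC_{|X|}$, apply \eqref{eq:three} to its Schur complement onto the three points. This gives
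\[
\min_{f\in\mathcal F}M[f]\le c\,(M[u]+M[v]).
\]

The function $M[f]-c(M[u]+M[v])$ is convex in $f$ and linear in $M$. Restrict $M$ to the compact convex set of trace one members. By the minimax theorem \cite{Sio58}, the infimum over $f$ of the maximum over $M$ is at most $0$. The infimum is attained, because the choice $M=I/|X|$ makes the maximum coercive. So some $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:finite}
M[f]\le c\,(M[u]+M[v])\qquad\text{for all }M\in\cC_{|X|}.
\end{equation}
Taking $M$ diagonal shows that $|f|\le\sqrt{2c}$.

Consider the functions in $[-\sqrt{2c},\sqrt{2c}]^{\mathcal S}$ whose restriction to $X$ lies in $\mathcal F$ and satisfies \eqref{eq:finite}. They form a nonempty closed set. This set shrinks as $X$ grows, since members of $\cC$ can be given unused variables. By Tychonoff's theorem, one function $f$ works for every $X$. Extend it to $\R^2$ by positive homogeneity.

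Given $x,y\in\R^n$, choose $X$ to contain the directions of all nonzero pairs $(x_i,y_i)$. Then $x=Pu$, $y=Pv$ and $f(x,y)=P(f|_X)$ for one aggregation matrix $P$. So \eqref{eq:finite} with $M=P^\top AP$ gives \eqref{eq:operate}.

Finally, apply \eqref{eq:operate} to the form $(x_1+x_2)^2$. It says that $|f(z)+f(z')|^2\le c\|z+z'\|^2$ for all $z,z'\in\R^2$. Hence $f$ is odd and Lipschitz.
\end{proof}

\subsection{Reduction to the Cube}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Lemma~\ref{lem:universal} shows that (a) implies (b), and Lemma~\ref{lem:basic} shows that (c) implies (a). Assume (b), and take $f$ and $c$ from Lemma~\ref{lem:operate}. The three prescribed values show that $f$ is not linear.

We claim that, for some $t_1,t_2>0$, the function $\varphi(g)=f(\sqrt{t_1}g_1,\sqrt{t_2}g_2)$ has a nonzero Hermite component $\varphi_3$. Let $\nu_t$ be the density of $\cN(0,\diag(t_1,t_2))$. For a multi-index $a$, put
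\[
H_a(t)=\int_{\R^2}f\,\partial^a\nu_t .
\]
Up to a nonzero factor, this is the Hermite coefficient of $\varphi$ with index $a$. If the claim fails, then $H_a$ vanishes identically whenever $|a|=3$.

The heat equation gives $H_{a+2e_j}=2\,\partial H_a/\partial t_j$. Differentiation under the integral is valid because $f$ has linear growth. Every multi-index in two variables with $|a|\ge5$ has an entry at least $2$. By induction, $H_a=0$ for all odd $|a|\ge3$. Also $H_a=0$ for even $|a|$, since $f$ is odd. So $f$ agrees with a linear function almost everywhere, and hence everywhere by continuity. This contradiction proves the claim.

Let $x,y$ be independent samples from $\cN(0,Y)$. By homogeneity and \eqref{eq:mehler},
\[
\E\,\varphi(x,y)\varphi(x,y)^\top=\sum_{q\ge1}\|\varphi_q\|^2Y^{[q]}\succeq\|\varphi_3\|^2Y^{[3]} .
\]
Together with \eqref{eq:operate}, this gives
\[
\|\varphi_3\|^2(A\bullet Y^{[3]})\le\E A[\varphi(x,y)]\le c\,(t_1+t_2)(A\bullet Y)
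\]
for all $A\in\cC$ and $Y\succeq0$. The constants do not depend on $A$, $Y$ or $n$, which proves (c).
\end{proof}

\appendix

\section{Sparse Approximations}\label{app:sparse}

We use the theorem of Batson, Spielman and Srivastava \cite{BSS12}: every finite sum $\sum_ia_ia_i^\top$ with $a_i\in\R^n$ is spectrally within a constant factor of a nonnegative combination of $O(n)$ of its terms.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Theorem~\ref{thm:structure}, $K(A)\le K$ for a constant $K$. Let $A\preceq\kappa I$ with $\kappa=n^{O(1)}$. Take the parameters of Section~\ref{sec:local} with $\bar\kappa=2n\kappa$, so that $Dr$ and $\beta^D$ are $n^{o(1)}$. Let $\mathcal W$ be the convex set of matrices $W\succeq A$ that are finite sums of terms $aa^\top$, where each $a$ has at most $Dr$ nonzeros.

Fix $Y_0\succeq0$ with $A\bullet Y_0=1$, and put $Y=Y_0+I/(n\kappa)=\Phi^2$. Then $A[\Phi]\le2$, and $Y$ has condition number at most $\bar\kappa$. Build the hierarchy for $Y$, and set $M_S=F_SQ_S\Phi^{-1}$. The rows of $Q_S$ are combinations of the rows of $\Phi$ indexed by $J'$. So $M_Sx$ depends only on $x_{J'}$, which has at most $Dr$ coordinates.

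Lemma~\ref{lem:decomp} gives $x=\E\sum_SM_Sx+(\E L)\Phi^{-1}x$. Together with \eqref{eq:params}, it also gives, for large $n$,
\[
A[(\E L)\Phi^{-1}x]\le A[\E L]\cdot n\kappa\|x\|^2\le\tfrac14A[x].
\]
Now use the triangle inequality, convexity, and Lemma~\ref{lem:disjoint} at each of the $D$ depths:
\[
A[x]\le4\,\E A\Big[\sum_SM_Sx\Big]\le16KD\,\E\sum_SA[M_Sx].
\]
The right side is a quadratic form $W[x]$. Grouping its terms by $J'$ shows that $W\in\mathcal W$. Moreover
\[
W\bullet Y_0\le W\bullet Y=16KD\,\E\sum_SA[F_SQ_S]\le32KD^2\beta^D .
\]
The admissible $Y_0$ form a compact convex set. By the minimax theorem, a single $W\in\mathcal W$ satisfies $W\bullet Y_0\le33KD^2\beta^D$ for all of them. This means $A\preceq W\preceq n^{o(1)}A$. Apply \cite{BSS12} to $W$ and rescale.
\end{proof}

\section{A Proper Family Far from Factor Width Two}\label{app:far}

We use a theorem of Bourdaud and Meyer \cite{BM91} and Oswald \cite{Osw92}; see also \cite{MN17}. For $1<\tau<3/2$ there is a constant $c_\tau$ such that $\|\,|u|\,\|_{H^\tau}^2\le c_\tau\|u\|_{H^\tau}^2$ for all real $u$ in the Sobolev space $H^\tau(\R)$.

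\begin{proof}[Proof of Proposition~\ref{prop:far}]
Sums and limits clearly preserve $\mathcal T_c$. Aggregation preserves it because $|Px|=P|x|$. If $x$ is a minimizing extension of $y$, then $\Sc(A,S)[|y|]\le A[|x|]\le c\Sc(A,S)[y]$. The family is proper because it omits $(x_1+x_2)^2$.

Let $\tau=1+\theta/2$, $\ell=\pi/n$ and $t_j=j\ell$ for $j\in[n]$. Define
\[
A[x]=\min\{\|u\|^2_{H^\tau}:u(t_j)=x_j\text{ for all }j\}.
\]
This is the inverse of a Mat\'ern kernel matrix. If $u$ interpolates $x$, then $|u|$ interpolates $|x|$, so $A\in\mathcal T_{c_\tau}$. The Sobolev embedding gives $A[x]=\Omega(\|x\|_\infty^2)$. Interpolating by smooth bumps of width $\ell$ gives $A[x]\le n^{O(1)}\|x\|^2$. So the condition number is polynomial.

Let $F_q$ have rows $(\cos qt_j,\sin qt_j)$. For real $a,b$ and odd $q\ge1$,
\[
|ae^{iqt}+be^{iqt'}|\le q\,|ae^{it}+be^{it'}| .
\]
Indeed, shifting $t$ or $t'$ by $\pi$ reduces this to the case $a\ge0\ge b$. There the left side squared is $(a+b)^2+4|ab|\sin^2(q(t-t')/2)$, and $|\sin qz|\le q|\sin z|$.

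Hence every factor width two matrix $M\preceq A$ satisfies
\[
M[F_n]\le n^2M[F_1]\le n^2A[F_1]=O(n^2).
\]
The last bound follows by multiplying $\cos t$ and $\sin t$ by a fixed smooth cutoff.

The first column of $F_n$ is $((-1)^j)_j$. For any $u$ interpolating it, the means of $u'$ on consecutive intervals $[t_j,t_{j+1}]$ alternate between $\pm2/\ell$. The Gagliardo formula for the $H^{\tau-1}$ seminorm of $u'$ shows that $\|u\|_{H^\tau}^2$ is at least a constant times
\[
\iint\frac{|u'(a)-u'(b)|^2}{|a-b|^{2\tau-1}}\,da\,db\ \ge\ (n-2)\,(2\ell)^{1-2\tau}\,\ell^2\,(4/\ell)^2=\Omega(n^{2\tau}).
\]
Here we applied Jensen's inequality on each product of two consecutive intervals. So $A[F_n]=\Omega(n^{2\tau})$, and $A\preceq\alpha M$ forces $\alpha=\Omega(n^{2\tau-2})=\Omega(n^\theta)$.
\end{proof}

\end{document}
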